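# On the approximate universality of best reply dynamics in Cournot markets with a homogeneous good and constant marginal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous-time best reply dynamics when firms sell the same good, have constant marginal costs and adjust at the same speed. Any smooth vector field on a $d$-dimensional ball that points inwards at the boundary can be reproduced, with arbitrarily small error, by the rescaled outputs of $d$ firms in a market with many firms and $d+2$ cost levels. This happens on a locally attracting set, with outputs observed once per period of a small, rapid oscillation. The market has nearly identical firms, convex and nearly exponential demand, concave profits and a unique equilibrium. Five cost levels suffice for a chaotic attractor.

*Keywords:* Cournot oligopoly; Best reply; Homogeneous good; Chaos

*JEL classification:* C62; C73; D43

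## 1. Introduction

Together with his equilibrium, Cournot (1838) proposed a process by which it would be reached: each seller of a homogeneous good revises his output towards the best reply to the output of the others. In discrete time this process can be chaotic (Rand, 1978; Puu, 1991), but there the irregularity may be blamed on overshooting. In continuous time most of the effort has gone into conditions for convergence. This line begins with Hahn (1962) and Okuguchi (1964), was reassessed by al-Nowaihi and Levine (1985), and has recently been extended by Elkind et al. (2024) and Ghosh (2026). Among other results, Ghosh proves convergence in aggregative games with $n$ players when the slopes of the best replies lie between $-1$ and $1/(n-2)$. With equal speeds, any upper bound below $2/(n-2)$ will do. He shows by periodic examples that both bounds are sharp.

In the opposite direction, Corchón and Mas-Colell (1996) proved that with differentiated products any smooth system of reaction functions is generated by a well-behaved economy. Their construction can choose a demand function of $n$ variables for each firm. Furth (2009) took up the homogeneous good case, and found that a similar result requires either an externality in costs or a special condition on the reaction correspondences. Simulation theorems are also known for replicator dynamics (Andrade et al., 2021) and for automated bidding (Anagnostides et al., 2026).

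Our question concerns the textbook model, with one good, constant marginal costs, no externalities and a common speed of adjustment. Its only data are a function of one variable and a list of numbers. Does this much structure limit the long-run behavior of Cournot's process?

It does limit the linearization, which never has more than two unstable eigenvalues, however many firms there are (Proposition 1). Hence the theorem of Corchón and Mas-Colell cannot carry over, even approximately and on an invariant submanifold. Our main result is that *the restriction disappears once outputs are allowed a small, rapid oscillation* (Proposition 2). Observed once per period of that oscillation, the rescaled outputs of $d$ firms can follow, as closely as we please, any smooth vector field that points into a $d$-dimensional ball. The markets that do this have a unique and locally stable equilibrium. They are small perturbations of the market with zero costs and exponential demand, in which every firm has a dominant strategy. It follows that there are attractors with any number of positive Lyapunov exponents (Proposition 3). We know of no earlier proof of chaos in this model.

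The result has limits. The number of firms is large, the fluctuations are small, and the attraction is local.

Realizing prescribed vector fields on invariant manifolds is a method familiar from parabolic equations (Poláčik, 1995; Vakulenko, 2000). Step 2 of our proof borrows a density argument from Leshno et al. (1993) and the rapidly oscillating curves of convex integration (Gromov, 1986). The idea of letting one scalar variable visit the units of a network in turn appears in Stelzer et al. (2021). What is specific to oligopoly is the way in which a single demand curve gives separate instructions to firms with different costs (Steps 4 and 5).

## 2. The model

There are $n$ firms. Firm $i$ chooses an output $x_i\in[0,3/2]$ and earns $(P(X)-c_i)x_i$, where $X=\sum_i x_i$. Let $S=[0,3/2]^n$. We assume:

(D) $P$ is smooth and $P'<0$.

(C) $2P'(X)+x_iP''(X)<0$ for every $x\in S$ and every $i$.

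Each firm then has a Lipschitz best reply function $\mathrm{BRF}_i$. The *best reply dynamics* is

$$\dot x_i=\mathrm{BRF}_i(X-x_i)-x_i,\qquad i=1,\dots,n. \tag{1}$$

The marginal profit of firm $i$ is $-P'(X)\,(g_i(X)-x_i)$, where

$$g_i(X)=\frac{P(X)-c_i}{-P'(X)}. \tag{2}$$

We begin with two elementary restrictions on (1).

**Proposition 1.** *Under (D) and (C):*

*(a) The difference between the outputs of two firms with the same cost decreases to zero at a uniform exponential rate.*

*(b) Wherever the best replies are differentiable, the Jacobian of (1) has at least $n-2$ real negative eigenvalues.*

*Proof.* An interior best reply has slope $-1+P'/(2P'+x_iP'')$, evaluated at that reply. By compactness, all difference quotients of $\mathrm{BRF}_i$ exceed $-1$ by a fixed positive amount. If $c_i=c_j$, then $\dot x_i-\dot x_j=-(1+\bar b)(x_i-x_j)$, where $\bar b$ is such a quotient. This gives (a).

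Let $b_i>-1$ be the slopes. The eigenvalues are the numbers $s-1$, where $s$ is a root of $\Delta(s)=\prod_i(s+b_i)\,\big[1-\sum_i b_i/(s+b_i)\big]$. We have

$$s\Delta(s)=\prod_i(s+b_i)\Big[s-\sum_i b_i+\sum_i\frac{b_i^2}{s+b_i}\Big].$$

If the $b_i$ are distinct and non-zero, the bracket vanishes between any two consecutive poles. So $\Delta$ has at least $n-2$ real roots in $[-\max b_i,-\min b_i]$. By continuity this holds for all slopes, and these roots are smaller than 1. $\square$

By (a), a market with one or two cost levels is asymptotically one or two dimensional. By (b), no invariant manifold on which the best replies are smooth can carry a flow that is $C^1$-close to one with a three-dimensional hyperbolic source.

We shall draw our markets from a narrow class.

**Definition.** Let $0<\varepsilon<1/10$. A market is *$\varepsilon$-nice* if:

(1) Every marginal cost lies in $(0,\varepsilon)$.

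(2) $P$ is positive and smooth on $[0,\infty)$, with $|-P/P'-1|<\varepsilon$ and $|PP''/P'^2-1|<\varepsilon$ everywhere.

(3) There is a unique Cournot equilibrium $x^*$. Its price is 1, its outputs are $x_i^*=1-c_i$, and it is locally asymptotically stable under (1).

In such a market demand is decreasing and convex, and (C) holds. The capacity $3/2$ never binds, since $g_i\le -P/P'$. Setting $\varepsilon=0$ would give zero costs and exponential demand, and then every best reply would be the constant 1.

**Proposition 2.** *Let $d,r\ge1$ and $0<\varepsilon<1/10$. Let $B$ be the closed unit ball of $\mathbb R^d$, and let $V$ be a smooth vector field on $\mathbb R^d$ with $z\cdot V(z)<0$ on the boundary of $B$. Then there are an $\varepsilon$-nice market with $d+2$ different marginal costs, a $C^r$ disc $\Sigma\subset S$, and numbers $\tau\in(0,\varepsilon)$ and $\delta_1,\dots,\delta_d>0$ with the following properties.*

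*(a) The rescaled outputs $z_k=(x_k-x_k^*)/\delta_k$ of firms $k=1,\dots,d$ map $\Sigma$ diffeomorphically onto $B$.*

*(b) Every trajectory of (1) that starts on $\Sigma$ first returns to it after a time between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$. Meanwhile $z$ stays within $\varepsilon$ of its initial value. The return map is*

$$R(z)=z+\tau\,\big(V(z)+e(z)\big),\qquad \|e\|_{C^r(B)}<\varepsilon .$$

*(c) The union $M$ of the forward trajectories from $\Sigma$ attracts every trajectory that starts in some neighborhood of $M$ in $S$.*

The mechanism is as follows. Two large classes of firms make total output oscillate rapidly. A firm planning its best reply looks at the demand curve at the point $X-x_i+\mathrm{BRF}_i$, and this point oscillates with an amplitude that depends on the firm's cost. Thus a detail of the demand curve can be visible to some classes and not to others. We use such details to program $d$ smaller classes. Their outputs alter the time that $X$ spends in each part of its range, and these times in turn determine how their outputs drift.

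*Proof.* Choose a ball $B'$, concentric with $B$ and slightly larger, such that $z\cdot V(z)<0$ on $B'\setminus\operatorname{int}B$. Reducing $\varepsilon$, we may assume that $z\cdot V(z)<-2\varepsilon|z|$ there. Put $b=\varepsilon/10$ and fix numbers

$$2b>b_1>\dots>b_d>b_+=b,\qquad b_-=-b .$$

These will be the slopes of the best replies of the $d+2$ classes. The index $j$ runs over $1,\dots,d,+,-$, and $k$ runs over $1,\dots,d$. Let $\lambda_j=1+b_j$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Fix $0<\xi_0<1<\xi_1<\xi_2<2$, so close to 1 that

$$\lambda_k\xi_0>\lambda_j\xi_2\qquad\text{whenever } b_k>b_j . \tag{3}$$

Steps 1–3 represent $V$ as an average along a planar oscillator. Steps 4–7 build that oscillator into a market.

*Step 1. An oscillator.* Let $f_1$ be the odd polynomial of degree five such that

$$\frac1{2\pi}\int_0^{2\pi}f_1(A\cos t)\cos t\,dt=-A(A^2-\tfrac14)(A^2-1)\qquad\text{for all }A .$$

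Let $f_0=\mu f_1$ with $\mu>0$, and consider

$$\xi'=f_0(\xi)-y,\qquad y'=\xi. \tag{4}$$

Since $f_0'(0)<0$, the origin is a hyperbolic sink. The integral above is the averaged rate of change of the radius $A$, divided by $\mu$, and it has a simple zero with negative slope at $A=1$. By the averaging theorem (Guckenheimer and Holmes, 1983, Theorem 4.1.1), for small $\mu$ there is a hyperbolic attracting cycle $\Gamma$ close to the unit circle.

Fix $\mu$ so that $\Gamma$ lies in $|\xi|<\xi_1$ and meets the line $\xi=\xi_0$ exactly twice, with velocities $\xi'=w_+>0$ and $\xi'=-w_-<0$. Let $T$ be its period.

*Step 2. A representation of $V$.* Put $w=\min(w_+,w_-)$ and

$$\nu(u)=\frac1T\Big(\frac1{w_+-u}+\frac1{w_-+u}\Big),\qquad |u|<w .$$

We claim that there are smooth, compactly supported functions $\gamma:\mathbb R\to\mathbb R^d$ and $\gamma_0:\mathbb R\to\mathbb R$ such that $U(\zeta,z)=\gamma_0'(\zeta)+\gamma'(\zeta)\cdot z$ satisfies $|U|\le w/2$ for $z\in B'$, and

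$$\Big\|\int\gamma(\zeta)\,\nu(U(\zeta,z))\,d\zeta-\Lambda z-V(z)\Big\|_{C^r(B')}<\varepsilon/3. \tag{5}$$

Let $\bar\nu(u)=\frac1{2\pi}\int_0^{2\pi}\nu(u\cos t)\,dt$. This function is analytic. It is not a polynomial, because its Taylor coefficients of even order are all positive.

Consider the closed span in $C^r(B')$ of the functions $\bar\nu(\theta+v\cdot z)$ with $|\theta+v\cdot z|<w/4$ on $B'$. Differentiating with respect to $v$ at $v=0$, we see that it contains $z^\alpha\bar\nu^{(|\alpha|)}(\theta)$ for every multi-index $\alpha$ and every $|\theta|<w/4$. For each $\alpha$ some such $\theta$ makes the derivative non-zero. So the span contains all polynomials. Hence $V(z)+\Lambda z$ is within $\varepsilon/4$, in $C^r(B')$, of a finite sum

$$\sum_l C_l\,\bar\nu(\theta_l+v_l\cdot z),\qquad C_l\in\mathbb R^d,\quad |\theta_l+v_l\cdot z|<w/4 .$$

Let $L$ be a large integer. Take smooth functions $\chi_l:\mathbb R\to[0,1]$ with disjoint supports and with derivatives bounded independently of $L$. Let each be equal to 1 on an interval $J_l$ of length $2\pi L$, and to 0 at distance more than 1 from $J_l$. Set

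$$\gamma=\frac1L\sum_l\chi_l(\zeta)\Big(\frac{C_l}{2\pi}+v_l\sin L\zeta\Big),\qquad \gamma_0=\frac1L\sum_l\chi_l(\zeta)\,\theta_l\sin L\zeta .$$

Then $|U|\le w/4+O(1/L)$. On $J_l$ we have exactly $U=(\theta_l+v_l\cdot z)\cos L\zeta$, and $J_l$ consists of whole periods of this function. The term $v_l\sin L\zeta$ therefore integrates to zero against $\nu(U)$, and $J_l$ contributes exactly $C_l\bar\nu(\theta_l+v_l\cdot z)$ to the integral in (5).

The rest of the support has bounded length. On it $\gamma=O(1/L)$, while $\nu(U)$ is bounded in $C^r(B')$. So (5) holds for large $L$. After a translation, the supports of $\gamma$ and $\gamma_0$ lie in some interval $[0,\ell]$.

*Step 3. The average along the oscillator.* For $\eta>0$ put $\zeta=(\xi-\xi_0)/\eta$ and

$$\beta(\xi)=\gamma(\zeta),\qquad f(\xi)=f_0(\xi)-\gamma_0'(\zeta).$$

With $z\in B'$ as a parameter, consider

$$\xi'=f(\xi)-y-\eta\,\beta'(\xi)\cdot z,\qquad y'=\xi. \tag{6}$$

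The first equation reads $\xi'=f_0(\xi)-y-U(\zeta,z)$. So (6) agrees with (4) outside the strip $0\le\zeta\le\ell$, which has width $\eta\ell$.

Near the two points where $\Gamma$ crosses the strip we have $\xi'\ne0$, because $|U|\le w/2$. There we use $\zeta$ as the independent variable:

$$\frac{dy}{d\zeta}=\frac{\eta\,\xi}{f_0(\xi)-y-U},\qquad \frac{dt}{d\zeta}=\frac{\eta}{f_0(\xi)-y-U},\qquad \xi=\xi_0+\eta\zeta .$$

These equations are smooth in $(y,z,\eta)$ up to and including $\eta=0$. At $\eta=0$ the passage through the strip is instantaneous and leaves $y$ unchanged. Consequently the return map of (6) to the negative $\xi$-axis, near $\Gamma$, is smooth in $(\xi,z,\eta)$ and reduces to that of (4) at $\eta=0$.

By the implicit function theorem, for small $\eta$ the system (6) has a hyperbolic attracting cycle $\Gamma_z$ near $\Gamma$. Its period $T(z)$ tends to $T$ in $C^r(B')$ as $\eta\to0$. Define

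$$W(z)=\frac1T\oint_{\Gamma_z}\Big(\frac{\beta(\xi)}\eta-\Lambda z\Big)dt .$$

On each of the two passages through the strip, $\beta\,dt/\eta$ contributes $\int\gamma\,d\zeta/|f_0(\xi)-y-U|$. The denominators tend to $w_+-U$ and $w_-+U$. Thus $W(z)\to\int\gamma\,\nu(U)\,d\zeta-\Lambda z$ in $C^r(B')$. By (5) we can fix $\eta$ so that

$$\|W-V\|_{C^r(B')}<\varepsilon/2,\qquad |T(z)/T-1|<\varepsilon/2, \tag{7}$$

and so that the strip and all the cycles $\Gamma_z$ lie in $|\xi|<\xi_1$.

*Step 4. The market.* Everything chosen so far is now fixed. Let $N$ be a large integer. From here on, $O$ and $o$ refer to $N\to\infty$, and estimates of functions hold for their derivatives of every fixed order as well.

Fix $1<\alpha_1<\dots<\alpha_d<6/5$. Class $j$ has $N_j$ firms, where

$$N_k=\lfloor N^{\alpha_k/2}\rfloor,\qquad N_+=N,\qquad N_-=N+\Big\lfloor\sum_kN_kb_k/b\Big\rfloor .$$

Number the firms so that firm $k$ belongs to class $k$. Put

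$$\omega=\Big(\sum_jN_jb_j^2\Big)^{1/2},\qquad s_k=(\omega/N_k)^{1/2}.$$

Then $0\le\sum_jN_jb_j<1$. The numbers $N_\pm$ and $n$ are of order $\omega^2$, and $N_k$ is of order $\omega^{\alpha_k}$. Hence

$$1\gg s_1\gg\dots\gg s_d\gg\omega^{-0.1},\quad N_k=O(\omega^{1.2}),\quad N_ks_k=O(\omega^{1.1}),\quad N_ks_k^2=\omega. \tag{8}$$

Let $\kappa=2b$ and $\sigma_j=b_j/\lambda_j$. The marginal cost of class $j$ is

$$c_j=\frac{\kappa-\sigma_j}{1+\kappa}\in(0,\varepsilon),\qquad\text{so that}\qquad \kappa(1-c_j)-c_j=\sigma_j .$$

Write $x_j^*=1-c_j$, $X^*=\sum_jN_jx_j^*$ and $m_j=\lambda_j(1-c_j)=(1+2b_j)/(1+\kappa)$.

Demand is defined by

$$P(X^*)=1,\qquad -\frac{P(X)}{P'(X)}=1+a\,\Pi\Big(\frac{X-X^*}a\Big),\qquad \Pi=\Pi_0+\psi. \tag{9}$$

Here $\Pi_0$ is a fixed smooth function with $\Pi_0(Z)=\kappa Z$ for $|Z|\le3$, with $0\le\Pi_0'\le\kappa$, and with $\Pi_0'(Z)=0$ for $|Z|\ge4$. The function $\psi=o(1)$ is supported in $[-3,3]$ and is constructed below. The scale $a>0$ is chosen last.

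By (2) and (9), as $a\to0$ with $N$ fixed,

$$\frac{g_j(X^*+aZ)-x_j^*}{a}\ \longrightarrow\ (1-c_j)\Pi(Z)-c_jZ,$$

with all derivatives on compact sets. For $|Z|\le3$ the limit is $\sigma_jZ+(1-c_j)\psi(Z)$.

Suppose that the rivals of a firm of class $j$ produce $X^*-x_j^*+ap$, with $|p|\le\xi_2$, and write its best reply as $x_j^*+a\rho$. In the limit the first-order condition is $\rho=\sigma_j(p+\rho)+(1-c_j)\psi(p+\rho)$. Its solution is

$$\rho=b_jp+\varphi_j(p),\qquad\text{where}\qquad \varphi_j(p)=m_j\,\psi\big(\lambda_jp+\varphi_j(p)\big). \tag{10}$$

By the implicit function theorem, the rescaled best replies converge to (10) with all derivatives.

We take $\psi=\psi^1+\psi^0$. The first part carries the instructions for the small classes:

$$\psi^1(Z)=\sum_k\frac{s_k}{m_k}\,\beta_k(Z/\lambda_k).$$

Let $\varphi_j^1$ solve (10) with $\psi^1$ in place of $\psi$. For $|p|\le\xi_2$, the argument of $\psi^1$ in (10) is at most $\lambda_j\xi_2+o(1)$. The $k$th summand is supported to the right of $\lambda_k\xi_0$. So, by (3), class $j$ does not see the summands with $b_k>b_j$.

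In particular, the large classes see nothing. Class $k$ sees its own summand and those with a higher index, and the latter are $o(s_k)$ by (8). Therefore

$$\varphi^1_\pm=0,\qquad \varphi^1_k=s_k\big(\beta_k+o(1)\big)\qquad\text{on }[-\xi_2,\xi_2].$$

The second part makes the large classes cancel the combined response of the small ones, and supplies the term $\omega f$. Let

$$G=\omega f-\sum_kN_k\varphi_k^1=O(\omega^{1.1}),\qquad q=\frac{N_-m_-}{N_+m_+}\longrightarrow\frac{1-2b}{1+2b}<1 .$$

For $|p|\le\xi_2$ define

$$\psi^0(\lambda_+p)=\frac{\chi(p)}{N_+m_+}\sum_{l\ge0}(-q)^l\,G\big((\lambda_-/\lambda_+)^l\,p\big),$$

where $\chi$ is a fixed smooth function, equal to 1 on $[-\xi_1,\xi_1]$ and supported in $(-\xi_2,\xi_2)$. Set $\psi^0=0$ elsewhere. Since $\lambda_-<\lambda_+$, the series converges with all derivatives, and $\psi^0=O(\omega^{-0.9})$. The sum telescopes to give

$$N_+m_+\psi^0(\lambda_+p)+N_-m_-\psi^0(\lambda_-p)=G(p)\qquad\text{for }|p|\le\xi_1 .$$

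Also $G(0)=0$, so $\psi(0)=0$.

With $\psi=\psi^1+\psi^0$, equation (10) yields $\varphi_k=\varphi_k^1+O(\omega^{-0.9})$ and $\varphi_\pm(p)=m_\pm\psi^0(\lambda_\pm p)+O(\omega^{-1.8})$. Using (8), we conclude that

$$\varphi_k=s_k\big(\beta_k+o(1)\big),\qquad \varphi_\pm=O(\omega^{-0.9})\qquad\text{on }[-\xi_2,\xi_2], \tag{11}$$

$$\sum_jN_j\varphi_j=\omega f+O(\omega^{0.3})\qquad\text{on }[-\xi_1,\xi_1]. \tag{12}$$

*Step 5. The equations of motion.* Consider the invariant subspace on which all firms of class $j$ produce the same output $x_j^*+au_j$. We use on it the linear coordinates

$$\xi=\sum_jN_ju_j,\qquad y=\frac1\omega\sum_jN_jb_ju_j,\qquad z_k=\frac{u_k-b_ky/\omega}{\eta s_k}. \tag{13}$$

Restrict $(\xi,y,z)$ to a fixed compact set, contained in $|\xi|\le\xi_1$, that is a neighborhood of the origin and of all the cycles $\Gamma_z\times\{z\}$. The last relation in (13) determines $u_k$. The first two then determine $N_+u_++N_-u_-$ and $N_+u_+-N_-u_-$. By (8),

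$$u_k=s_k\big(\eta z_k+o(1)\big),\qquad N_ju_j=O(\omega^{1.1}),\qquad u_\pm=O(\omega^{-0.9}). \tag{14}$$

In the limit $a\to0$, the dynamics (1) becomes

$$\dot u_j=b_j\xi-\lambda_ju_j+\varphi_j(\xi-u_j).$$

Summing over firms,

$$\dot\xi=\Big(\sum_jN_jb_j-1\Big)\xi-\omega y+\sum_jN_j\varphi_j(\xi-u_j).$$

The first term is $O(1)$. By (8), (11) and (14),

$$N_k\big[\varphi_k(\xi-u_k)-\varphi_k(\xi)\big]=-N_ku_k\int_0^1\varphi_k'(\xi-tu_k)\,dt=-\omega\big(\eta\,\beta_k'(\xi)z_k+o(1)\big).$$

The corresponding differences for the two large classes are $O(\omega^{0.2})$. The remaining sum $\sum_jN_j\varphi_j(\xi)$ is given by (12).

Next, by the definition of $\omega$,

$$\dot y=\omega\xi+\frac1\omega\sum_jN_jb_j\big[\varphi_j(\xi-u_j)-\lambda_ju_j\big]=\omega\xi+O(\omega^{0.1}).$$

Finally, the terms $b_k\xi$ cancel in

$$\eta s_k\dot z_k=\dot u_k-b_k\dot y/\omega=\varphi_k(\xi-u_k)-\lambda_ku_k+O(\omega^{-0.9}).$$

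Collecting these estimates, we obtain

$$\begin{aligned}\dot\xi&=\omega\big[f(\xi)-y-\eta\,\beta'(\xi)\cdot z+o(1)\big],\\ \dot y&=\omega\big[\xi+o(1)\big],\\ \dot z&=\beta(\xi)/\eta-\Lambda z+o(1).\end{aligned} \tag{15}$$

For each $N$ we now choose $a\le1/n$ so small that the true vector field, in the coordinates (13), is within $1/N$ of its limit in the $C^{r+2}$ norm. Then (15) holds for (1) itself, with errors that tend to zero in $C^{r+2}$.

*Step 6. The return map.* In the fast time $\omega t$, the system (15) converges to (6) together with $z'=0$. Use the section $y=0$, $\xi<0$, near the cycles. Let $Q(\xi,z)$ be the return map of (6), and let $\xi(z)$ be its attracting fixed point. Let $D(\xi,z)$ be the integral of $\beta/\eta-\Lambda z$ along the orbit of (6) until it returns. Thus $D(\xi(z),z)=TW(z)$.

By smooth dependence on the vector field, the return map of (15) is

$$(\xi,z)\mapsto\Big(Q(\xi,z)+o(1),\ \ z+\omega^{-1}\big[D(\xi,z)+o(1)\big]\Big), \tag{16}$$

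with errors in $C^{r+1}$.

We use the following case of the persistence theorem (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1). Suppose that a smooth diffeomorphism fixes a compact manifold pointwise and contracts the normal directions. Then every sufficiently $C^{r+1}$-close diffeomorphism has an invariant manifold that is $C^r$-close to the original one, and this manifold contains every complete orbit that stays in a fixed neighborhood.

The limit of (16) fixes the graph of $\xi(z)$ pointwise and contracts towards it. To dispose of the boundary, take a concentric ball $B''$ strictly between $B$ and $B'$. Cut off the perturbation outside a neighborhood of $B''$, and extend the limit map so that $z$ ranges over a torus. We obtain an invariant graph $\xi=\xi_N(z)$, with $\xi_N\to\xi(\cdot)$ in $C^r$.

Let $\Sigma$ be the part of this graph over $B$. Put $\tau=T/\omega$ and $\delta_k=a\eta s_k$. On the section $y=0$, the coordinate $z_k$ of (13) is exactly $(x_k-x_k^*)/\delta_k$. This proves (a).

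On $\Sigma$ the map (16) is $z\mapsto z+\tau(W(z)+o(1))$, and the return time is $(T(z)+o(1))/\omega$. By (7), the map has the stated form and sends $B$ into itself when $N$ is large. During one revolution $z$ changes by $O(1/\omega)$, and $(x_k-x_k^*)/\delta_k$ differs from $z_k$ by $b_ky/(\omega\eta s_k)=o(1)$. This proves (b).

For (c), let $K$ be the set of points of the section with $z\in B''$ and $|\xi-\xi(z)|\le\varrho$. Choose $\varrho>0$ small and independent of $N$, so that on $K$ we have $|\partial Q/\partial\xi|<1$, and also $z\cdot D<0$ whenever $|z|\ge1$. For large $N$ the map (16) sends $K$ into its interior. A complete orbit in $K$ lies on the invariant graph and cannot have $|z|>1$, so it lies in $\Sigma$.

Now allow outputs to differ within classes, and define (13) by class averages. By Proposition 1(a), the largest gap within a class shrinks by a fixed factor at each return. Hence the set of profiles with class averages in $K$ and sufficiently small gaps is mapped into its interior. Its complete orbits have no gaps, so they lie in $\Sigma$. The trajectories through the interior of this set fill a neighborhood of $M$ and converge to $M$. This proves (c).

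*Step 7. The market is $\varepsilon$-nice.* Let $h=-P/P'$. By (9), $h=1+O(a)$ and $PP''/P'^2=1+h'$, where $|h'|\le\kappa+o(1)$. So the conditions on demand hold for large $N$. Since $\psi(0)=0$, we have $g_j(X^*)=x_j^*$, and $x^*$ is an equilibrium.

Any equilibrium satisfies $x_i=\max(g_i(X),0)$ for all $i$. For uniqueness it is therefore enough that $\sum_i\max(g_i(X),0)$ be non-increasing. We have

$$g_i'=h'\,(1-c_i/P)-c_i/P .$$

This is negative for $|X-X^*|\ge4a$, where $h'=0$. For $|X-X^*|\le4a$ every $g_i$ is positive, and

$$\sum_ig_i'\le\sum_jN_j\sigma_j+n\sup|\psi'|+O(na).$$

Since $\sigma_j=b_j-b_j^2/\lambda_j$, the first term is at most $1-\omega^2/2$. The other two are $o(\omega^2)$. So the sum is negative.

It remains to check stability. Near $\xi=0$ we have $\beta=0$ and $f=f_0$. Let $E(\xi,y)$ be a quadratic strict Lyapunov function for the linearization of (4) at the origin. For large $N$, the function $E/\omega+|z|^2$ is then a strict Lyapunov function for the linearization of (15). Differences within classes are stable by Proposition 1(a). $\square$

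Several features of Proposition 2 cannot be improved much.

First, the oscillation cannot in general be removed, by the remark that follows Proposition 1.

Second, the number of cost levels is within one of the minimum. If $V$ has a hyperbolic source, then for small $\varepsilon$ the set $M$ contains a $(d+1)$-dimensional family of points on complete trajectories. By Proposition 1(a), this requires at least $d+1$ cost levels.

Third, the bound $PP''/P'^2<1+\varepsilon$ cannot be replaced by $PP''/P'^2\le1$, which is log-concavity. In that case $g_i'\le0$ wherever $g_i$ is positive. The best replies then have slopes between $-1$ and $0$, and every trajectory converges (Ghosh, 2026, Theorem 5.2).

The phenomenon also belongs specifically to best replies. Under gradient dynamics with a common speed, $\dot x_i=-P'(X)(g_i(X)-x_i)$, total output obeys an autonomous scalar equation. In the markets just constructed, Step 7 shows that this dynamics converges to $x^*$ from every profile with $|X-X^*|\le4a$. That includes a whole neighborhood of $M$.

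Because $R$ is a step of Euler's method for $V+e$, the outputs on $M$ track the flow of $V$ as closely as we wish over any interval of a prescribed length. This applies, for instance, to Lorenz's equations, suitably cut off and rescaled. The next proposition gives a conclusion about the infinite horizon.

**Proposition 3.** *For every $k\ge1$ and $0<\varepsilon<1/10$ there is an $\varepsilon$-nice market with $2k+3$ different marginal costs whose best reply dynamics has a compact invariant set that attracts a neighborhood of itself, and on which every trajectory has at least $k$ positive Lyapunov exponents.*

*Proof.* Plykin (1974) gives an embedding of a planar disc into its interior that has a hyperbolic attractor with one expanding direction. Passing to its square, we may assume that it preserves orientation and so is isotopic to the inclusion. The product of $k$ copies can therefore be suspended to a flow in a solid torus of $\mathbb R^{2k+1}$. After an extension and a change of scale, we get a vector field $V$ as in Proposition 2, with $d=2k+1$. It has a hyperbolic attractor with $k$ expanding directions.

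There are then a compact neighborhood $O$ of this attractor, a time $t_0$, and a continuous field of cones on $O$, each containing a $k$-dimensional subspace, with the following properties. The time-$t_0$ map of $V$ sends $O$ into its interior. Its derivative sends each cone strictly inside the cone at the image point, and more than doubles the length of the vectors in it. These properties are open in the $C^1$ topology.

Apply Proposition 2 with $r=1$ and a smaller $\varepsilon$. As $\varepsilon\to0$, Euler's method converges together with its variational equation. So the iterate $R^{\lfloor t_0/\tau\rfloor}$ tends in $C^1$ to the time-$t_0$ map, and for small $\varepsilon$ it has the same properties. Its maximal invariant set in $O$ is thus an attractor, and along each of its orbits a $k$-dimensional space of perturbations grows exponentially.

The trajectories of (1) through this set form a compact invariant set. By the argument for Proposition 2(c), it attracts a neighborhood of itself in $S$. $\square$

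In particular, Cournot's process can have a chaotic attractor with five cost levels, while with two it is asymptotically planar. We do not know whether three or four levels suffice, nor whether the set $M$ can be made to attract almost every initial condition.
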